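# Convergence in Probability and Bursting of the Self-Tuning Regulator with Slowly Decreasing Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recursive least squares with forgetting rate $a_n$, in closed loop with the certainty equivalence minimum variance regulator. The plant is a scalar minimum phase ARX system with unit delay and i.i.d. sub-Gaussian noise of bounded density. All coefficients are unknown, including that of the current input. No projection, saturation or probing is used.

For $a_n\sim cn^{-\alpha}$, $0<\alpha<1$, and under a coprimeness condition, the regulator converges in probability to the optimal one. Its cumulative squared excess output up to time $T$ is at most $T^{2(1-\alpha)+o(1)}$ with probability one. This exponent is attained for Gaussian noise and plants without zeros of sufficiently high model order. In that case the regulator never converges with probability one, and its average cost tends to the optimum if $\alpha>1/2$ and to infinity if $\alpha<1/2$.

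## 1. Introduction

This paper has two aims. The first is to prove that a standard adaptive controller converges in probability whether or not its gains are square summable. The second is to show that this mode of convergence cannot in general be strengthened.

Kushner [1] used weak convergence to free recursive algorithms from square summability. He treated inputs depending on the iterates, with identification and control in mind, and he treated least squares with a general gain sequence. He assumed a bounded update, tightness of the iterates and signals, and stability of the dynamics for each frozen parameter. For the self-tuning regulator [2], none of these is available. The frozen loop may be unstable, the regressors are degenerate under the optimal control, and the control law divides by an estimate which may be near zero. Ljung's method [3] needs similar boundedness and stability conditions.

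The gain $1/n$, which gives ordinary least squares, is now well understood. Guo and Chen [4] and Guo [5] proved stability and optimality when the input coefficient is known or its estimate is kept away from zero. Liu [6] has recently removed that modification. He uses a least squares energy identity to show that the information grows and that the estimate of the input coefficient is consistent.

Slower gains discard old data, so that information need not accumulate. The resulting covariance windup and bursting have long been discussed [7], [8], and analyses of least squares with forgetting normally assume excitation [9]. I know of no earlier convergence theorem for the unmodified regulator with these gains, and of no determination of the size of its bursts.

The proofs follow the $t$-statistic $\tau_n$ of the estimated input coefficient. It satisfies an exact scalar recursion, and a burst occurs when it lands very near zero. Upper and lower bounds on the bursts then come from discrete local time estimates. The quadratic and determinant identities used below are classical [10], [4], and the use of a noise density to avoid division by zero is from [11].

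Section 2 states the results and Section 3 gives the identities. Section 4 treats arbitrary gains. Sections 5 and 6 prove convergence and the upper bound, and Section 7 proves the lower bound.

## 2. An Identification and Control Problem

Let $\ell,\ell'\ge1$, $d=\ell+\ell'-1$, and consider
$$y_{n+1}+A_1y_n+\dots+A_\ell y_{n+1-\ell}=B_1u_n+\dots+B_{\ell'}u_{n+1-\ell'}+w_{n+1}.$$
Put $x_n=(y_n,\dots,y_{n+1-\ell},u_{n-1},\dots,u_{n+1-\ell'})\in\mathbb R^d$ and $\psi_n=(u_n,x_n)$, so that $y_{n+1}=\theta'\psi_n+w_{n+1}$. For nonrandom $a_n\in[0,1/2]$ and $\lambda_n=1-a_n$, the algorithm is
$$R_{n+1}=\lambda_nR_n+\psi_n\psi_n',\qquad \theta_{n+1}=\theta_n+R_{n+1}^{-1}\psi_n(y_{n+1}-\theta_n'\psi_n).\tag{2.1}$$
The input $u_n=-f_n'x_n$ is the solution of
$$\theta_n'\psi_n=0.\tag{2.2}$$
The initial data are nonrandom, $R_0$ is positive definite, and the first component of $\theta_0$ is nonzero.

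After normalizing $R_n$, (2.1) is the algorithm of [1, Section 6] without saturation, up to indexing. Its gains $\hat a_n$ satisfy $1/\hat a_n=\lambda_n/\hat a_{n-1}+1$. Ordinary least squares is the case $a_n=0$, and $\hat a_n\sim a_n$ under (A3) below.

Define $t_n=\sum_{j<n}a_j$ and the excess output $v_n=y_{n+1}-w_{n+1}$. The optimal feedback $u=-f'x$ gives $v_n=0$. Let $y_n^*,u_n^*$ be its signals for the same noise. We use the following conditions.

**(A1)** $B(z)=B_1+\dots+B_{\ell'}z^{\ell'-1}$ has no zero in $|z|\le1$.

**(A2)** The $w_n$ are i.i.d. and sub-Gaussian, with mean zero, variance $\sigma^2$ and a bounded density.

**(A3)** $a_n\sim cn^{-\alpha}$, where $c>0$ and $0<\alpha<1$.

**(A4)** $A(z)=A_1+\dots+A_\ell z^{\ell-1}$ and $B(z)$ are coprime, and $(A_\ell,B_{\ell'})\ne(0,0)$.

**Theorem 1.** *Under (A1) and (A2), w.p.1,*
$$\sum_{n<T}\log(1+v_n^2)=O(t_T+\log T).$$
*In particular, if $a_n\to0$, the empirical distribution of $v_n$ converges to the point mass at zero.*

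**Theorem 2.** *Assume (A1)–(A4).*

*(a) For each $\alpha'<\alpha/4$, $\ n^{\alpha'}(|f_n-f|+|y_n-y_n^*|+|u_n-u_n^*|)\to0$ in probability.*

*(b) W.p.1, $\sum_{n<T}v_n^2\le T^{2(1-\alpha)+o(1)}$. Hence $T^{-1}\sum_{n\le T}y_n^2\to\sigma^2$ w.p.1 if $\alpha>1/2$.*

**Theorem 3.** *There is an absolute constant $\ell_0$ with the following property. Let $\ell\ge\ell_0$, $\ell'=1$ and $B_1\neq0$, with the $A_i$ arbitrary. Let the $w_n$ be i.i.d. $N(0,\sigma^2)$, $\sigma>0$, and assume (A3). Then w.p.1*
$$\max_{n\le T}|y_n|=T^{1-\alpha+o(1)},\qquad \sum_{n<T}v_n^2=T^{2(1-\alpha)+o(1)}.$$
*In particular, $T^{-1}\sum_{n\le T}y_n^2\to\infty$ w.p.1 if $\alpha<1/2$.*

The plants of Theorem 3 satisfy (A1) and (A4). For them $f_n\to f$ in probability but $P\{f_n\to f\}=0$, since pathwise convergence would exclude such outputs.

## 3. Identities

Let $\mathcal F_n=\sigma(w_1,\dots,w_n)$ and $\lambda_{j,n}=\lambda_j\cdots\lambda_{n-1}$. From now on $c,C$ denote positive constants which may change from line to line.

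Replace $\psi_n$ by $(v_n,x_n)$. This invertible linear change preserves the form of (2.1) and (2.2), and the true parameter becomes $\theta=(1,0)$. The plant becomes
$$x_{n+1}=Fx_n+gv_n+e_1w_{n+1},\tag{3.1}$$
where $e_1$ is the first coordinate vector. The nonzero eigenvalues of $F$ are reciprocals of zeros of $B$, so $F$ is stable.

Omitting the index $n$, write
$$\theta_n=(b,\beta),\qquad R_n=\begin{pmatrix}G&\kappa'X\\X\kappa&X\end{pmatrix},\qquad D=G-\kappa'X\kappa,$$
$$\mu=\beta+b\kappa,\qquad\eta=\mu-\kappa,\qquad m=\mu'x,\qquad\tau=b\sqrt D.$$
Thus $D$ is the information about the input coefficient. We have $f_n-f=\beta_n/(B_1b_n)$, and (2.2) reads
$$v=-\beta'x/b=\kappa'x-\sqrt D\,m/\tau.\tag{3.2}$$
The vectors $\kappa,\mu,\eta$ are the regression coefficients of $v,y,w$ on $x$. That is,
$$\kappa_{n+1}=\kappa_n+X_{n+1}^{-1}x_n(v_n-\kappa_n'x_n),\tag{3.3}$$
and likewise for $\mu$ and $\eta$, with $y_{n+1}$ and $w_{n+1}$ in place of $v_n$.

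With $H=\eta'X\eta$ and $r=\mu'X\mu$, put
$$V=(\theta_n-\theta)'R_n(\theta_n-\theta)=(\tau-\sqrt D)^2+H,\qquad N=\theta_n'R_n\theta_n=\tau^2+r.$$
Then $N\le2V+2G$ and $V\le2N+2G$. Let $\gamma_n=\psi_n'R_{n+1}^{-1}\psi_n$ and $\chi_n=x_n'X_{n+1}^{-1}x_n$. Expanding the quadratic forms gives
$$\begin{aligned}V_{n+1}&=\lambda_nV_n+w_{n+1}^2-(1-\gamma_n)(w_{n+1}+v_n)^2,\\ H_{n+1}&=\lambda_nH_n+w_{n+1}^2-(1-\chi_n)(w_{n+1}-\eta_n'x_n)^2,\\ N_{n+1}&=\lambda_nN_n+\gamma_ny_{n+1}^2.\end{aligned}\tag{3.4}$$
The Schwarz inequality gives $(1-\gamma)v^2\le V$ and $(1-\chi)m^2\le r$. Also,
$$1-\gamma_n=\lambda_n^{d+1}\frac{\det R_n}{\det R_{n+1}},\qquad1-\chi_n=\lambda_n^d\frac{\det X_n}{\det X_{n+1}}.\tag{3.5}$$

Block inversion of $R_n$ and the rank one inversion formula yield
$$D_{n+1}=\lambda D+(1-\chi)(v-\kappa'x)^2,\qquad b_{n+1}=b+(1-\chi)(v-\kappa'x)y_{n+1}/D_{n+1}.$$
Define the $\mathcal F_n$-measurable variables
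$$\bar\tau_n=b\sqrt{D_{n+1}},\qquad p_n=-(1-\chi)(v-\kappa'x)/\sqrt{D_{n+1}}.\tag{3.6}$$
Using (3.2), we obtain the basic relations
$$\tau_{n+1}=\bar\tau_n-p_ny_{n+1},\qquad\bar\tau^2=\lambda\tau^2+(1-\chi)m^2,\qquad p\bar\tau=(1-\chi)m,\tag{3.7}$$
$$p_n^2=\gamma_n-\chi_n=(1-\chi_n)\Big(1-\frac{\lambda_nD_n}{D_{n+1}}\Big)\le\log\frac{D_{n+1}}{\lambda_nD_n}.\tag{3.8}$$
By (3.7) and induction, $\tau_n\neq0$ w.p.1, so the regulator is well defined.

## 4. General Gain Sequences

**Lemma 1.** *W.p.1, for all large $n$,*
$$|\tau_{n+2}|\ge n^{-8}(1-\chi_n)(1-\chi_{n+1})\big/\big(\|X_n\|\sqrt{N_{n+1}}\big).$$

*Proof.* Given the preceding noise:

- $e_1'X_n^{-1}x_n$ is affine in $w_n$, with slope at least $1/\|X_n\|$.
- $m_{n+1}$ is quadratic in $w_{n+1}$, with leading coefficient $e_1'X_{n+1}^{-1}x_n=(1-\chi_n)e_1'X_n^{-1}x_n/\lambda_n$.
- $\tau_{n+2}$ is affine in $w_{n+2}$, with slope of modulus $|p_{n+1}|\ge(1-\chi_{n+1})|m_{n+1}|/\sqrt{N_{n+1}}$.

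The density is bounded. So, except with probability $O(n^{-2})$, the moduli of these variables are at least $n^{-2}$, $n^{-4}$ and $n^{-2}$ times those of their leading coefficients. Apply the Borel–Cantelli lemma. ∎

*Proof of Theorem 1.* Put $\Lambda=T^2e^{2t_T}$. W.p.1, for large $T$ and all $n\le T$,
$$V_n\le V_0+\sum_{j\le T}w_j^2\le\Lambda,\qquad R_n\ge\Lambda^{-1}\Big(I+\sum_{j<n}\psi_j\psi_j'\Big),\qquad|\theta_n-\theta|\le\Lambda.$$
Let $U_n=\log(\Lambda+\max_{j<n}|v_j|)$. By (3.1), $|x_j|\le Ce^{U_n}$ for $j\le n$. Lemma 1 then gives $|b_n|\ge e^{-CU_n}$, so that $U_{n+1}\le CU_n$.

A better bound holds at every step but one. Let $\nu$ be the last $n\le T$ with $|b_n|<1/2$, or $0$ if there is none. For $n>\nu$, (3.2) gives $|v_n|\le2\Lambda|x_n|$. For $n<\nu$, the inequality $|(\theta_\nu-\theta)'\psi_n|\le\Lambda$ gives $|v_n|\le2\Lambda(1+|x_n|)$. Thus
$$U_{n+1}\le U_n+\Delta\quad(n\ne\nu),\qquad\Delta=C\log\Lambda.$$

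Put $\gamma_n^*=-\log(1-\gamma_n)$. By (3.5), $\sum_{j<n}\gamma_j^*\le CU_n$. Since $v_j^2\le\Lambda e^{\gamma_j^*}$, every step at which $U$ increases has $\gamma_j^*\ge2U_{j+1}-\Delta$.

Suppose that the steps from $i$ to $n$ omit $\nu$, and that $U_n\ge2\max(U_i,\Delta)$. At least $U_n/(2\Delta)$ of these steps increase $U$ and end above $U_n/2$. Each has $\gamma_j^*\ge U_n/2$. Hence $U_n^2/(4\Delta)\le CU_n$, and $U_n\le C\Delta$. Apply this before and after $\nu$, and use $U_{\nu+1}\le CU_\nu$ in between. We get $U_T\le C\log\Lambda$.

Summing (3.4),
$$\sum_{n<T}\big[a_nV_n+(1-\gamma_n)v_n^2\big]\le V_0+\sum_{n<T}\gamma_nw_{n+1}^2-2\sum_{n<T}(1-\gamma_n)v_nw_{n+1}.$$
By the martingale strong law, the right side is at most $C\sum\gamma_n+o(\sum(1-\gamma_n)v_n^2)+O(1)$. Finally, $\log(1+v^2)\le\gamma^*+(1-\gamma)v^2$. Therefore, w.p.1 for large $T$,
$$\sum_{n<T}\big[\gamma_n+a_nV_n+\log(1+v_n^2)\big]\le C(t_T+\log T),\tag{4.1}$$
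with $C$ nonrandom. ∎

## 5. Bounds over One Memory Length

Assume (A1)–(A4) from now on. We must show that the sum in (4.1) does not concentrate on a few short intervals. The difficulty is that no useful lower bound on $D_n$ is available.

Fix $\varepsilon\in(0,1)$ and put
$$L=\lceil T^\alpha\rceil,\qquad s=L^{-1/4},\qquad k=\lceil\sqrt{\log T}\rceil.$$
On $[\varepsilon T/8,T]$, $a_n$ is of order $1/L$. Also, $t_T$ is of order $T/L$. Write $P\lesssim P'$ if $P\le T^{o(1)}P'$, with a nonrandom factor which is uniform in the time indices.

The following hold simultaneously for times up to $T$, except with probability smaller than any power of $1/T$. They therefore hold w.p.1 for large $T$.

**(N1)** $|w_n|\le\log T$.

**(N2)** On every interval, $|\sum c_jw_{j+1}|\le\frac14\sum c_j^2+\log^2T$, for each of the polynomially many adapted sequences $c_j$ used below.

**(N3)** On every interval, $\sum p_j^2\le C(\sum p_j^2y_{j+1}^2+\log^2T)$. On every interval of length $L$, $\sum y_j^2y_{j+1}^2\ge cL$.

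**(N4)** For every interval $J$ of length $k$ and every $\xi\in\mathbb R^d$,
$$|\xi|^2\lesssim\sum_{j\in J}\big[(\xi'x_j)^2+|\xi|^2\min(v_j^2,1)\big].$$

(N1)–(N3) follow from exponential supermartingale bounds. For (N3), use the bounded conditional density of $y_{j+1}$.

To prove (N4), we first show that $(F,e_1)$ is controllable. A vector orthogonal to all $F^ie_1$ gives polynomials $P,S$ with
$$PB+zSA=0,\qquad\deg P<\ell,\qquad\deg S<\ell'-1,$$
and (A4) forces $P=S=0$. Let $\sum\pi_iz^i$ be the characteristic polynomial of $F$. By controllability and the Cayley–Hamilton theorem, $\sum\pi_ix_{j+i}$ is an invertible linear function of $(w_{j+1},\dots,w_{j+d})$ plus a linear function of $(v_j,\dots,v_{j+d-1})$.

It thus suffices that, for each unit $\xi$, some $[j,j+d]\subset J$ have $|\xi'(w_{j+1},\dots,w_{j+d})|\ge\exp(-\log^{2/3}T)$. For fixed $\xi$, and twice this threshold, the failure probability is at most $\exp(-c\log^{7/6}T)$, by independence of disjoint blocks. A net of $T^{o(1)}$ vectors completes the proof.

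Define $\Gamma_n=1+\sum_{j<n}\lambda_{j+1,n}\gamma_j$.

**Lemma 2.** *Assume (N1)–(N4) up to time $n\in[\varepsilon T/5,T]$.*

*(a) $V_n+\sum_{j<n}\lambda_{j+1,n}\min(v_j^2,1)\lesssim\Gamma_n$, and $H_n\lesssim1+\sum_{j<n}\lambda_{j+1,n}\chi_j$.*

*(b) If $\Gamma_n\le L^{2/3}$, then $\|X_n^{-1}\|\lesssim1/L$ and $|\kappa_n|^2\lesssim(\Gamma_n+D_n)/L$.*

*(c) If also $D_n\le L^{2/3}$, then $\|X_n\|\lesssim L$, and $|x_j|^2\lesssim1+D_n$ for $n-L\le j\le n$.*

*Proof.* (a) Iterate (3.4), apply (N2) to the cross terms, and use $\min(v^2,1)\le(1-\gamma)v^2+\gamma$.

(b) Summing (N4) over disjoint blocks in $[n-L,n)$ gives $L|\xi|^2\lesssim\xi'X_n\xi+|\xi|^2\Gamma_n$. This is the first assertion. Next, note that
$$\sum_{j<n}\lambda_{j+1,n}(v_j-\kappa_n'x_j)^2\le D_n.\tag{5.1}$$
By (a), at least half of the blocks have $|v_j|\le1$ throughout. Summing (N4) over these, with $\xi=\kappa_n$, gives $L|\kappa_n|^2\lesssim D_n+(1+|\kappa_n|^2)\Gamma_n$.

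(c) Now $\kappa_n=o(1)$, so $F+g\kappa_n'$ is uniformly stable. For some $\rho<1$,
$$|x_j|^2\le C\rho^j+C\sum_{i<j}\rho^{j-i}\big[(v_i-\kappa_n'x_i)^2+w_{i+1}^2\big].$$
Both assertions follow from (5.1), since $\lambda_i\to1$ and $\sum_j\lambda_{j+1,n}\le CL$. ∎

**Lemma 3.** *W.p.1, for large $T$, we have $\Gamma_n\lesssim1$ and $|\psi_n|\le T^{14}$ on $[\varepsilon T/2,T]$.*

*Proof. A starting time.* By (4.1), the average of $\Gamma_n$ over $[\varepsilon T/4,\varepsilon T/2]$ is bounded. If $|x_n|>T$, then $\log|v_j|>c(n-j)$ for some $j<n$. By (4.1), this occurs for only $o(T)$ values of $n$. So this interval contains an $n_0$ with $\Gamma_{n_0}\le\log T$ and $|x_{n_0}|\le T$.

Let $[n_0,n_1]$ be the longest interval, with $n_1\le T$, on which $\Gamma_n\le\sqrt L$. Since $\Gamma_{n+1}\le\Gamma_n+1$, it suffices to prove the bounds on $[n_0,n_1]$. We work on this interval.

*The polynomial bound.* If $|b_n|\ge1/2$, then $\beta=\eta-(b-1)\kappa$, the inequality $(b-1)^2D\le V$ and Lemma 2 give
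$$|\beta_n/b_n|^2\lesssim\Gamma_n/L.\tag{5.2}$$
If $|b_n|<1/2$, then $D_n\le4V_n\lesssim\sqrt L$. Lemma 2 gives $\|X_n\|\lesssim L$, $N_n\lesssim\sqrt L$ and $\chi_{n-1}+\chi_{n-2}=o(1)$. By Lemma 1, $|\tau_n|\ge T^{-11}$.

In both cases (3.2) gives $|v_n|\le o(1)|x_n|+T^{13}$. Since $F$ is stable, $|\psi_n|\le T^{14}$.

*Determinants.* Let $0<j-i\le L$. Then $R_j\le R_i+T^CI$ and $X_i\ge I$. Evaluating $R_j$ at $(1,-\kappa_i)$ gives $D_j\le T^C(1+D_i)$. By (3.5) and (3.8),
$$\sum_{i\le n<j}\chi_n\le C\log T,\qquad\sum_{i\le n<j}p_n^2\le C\log T+\log^+(1/D_i).\tag{5.3}$$
In particular, $|\eta_n|^2\lesssim1/L$.

*When $D$ is very small, $\kappa$ is frozen.* Choose $L'$ of order $L\log T$, and a constant $q$, so that $T^{5-q}\le\lambda_{i,i+L'}\le T^{-1}$. We claim that
$$D_n<T^{-q}\quad\text{implies}\quad|\kappa_n|^2\lesssim1/L.\tag{5.4}$$
Let $[i,n]$ be the longest interval, with $i\ge n_0$, on which $D<T^{-4}$. There $\chi=o(1)$ by Lemma 2. By (3.3) and (3.6), $\kappa$ varies by at most $2/T$ on this interval. So, by Lemma 2(b), it is enough to find one time in $[i,n]$ at which $\Gamma\lesssim1$.

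If $i=n_0$, use $n_0$. Otherwise $D_{i-1}\ge T^{-4}$, so that $D\ge T^{-q}$ up to time $i+L'$. Hence $i+L'<n$, and (5.3) gives $\Gamma_{i+L'}\le C\log T$. This proves (5.4).

*Completion.* Let $D<T^{-q}$ throughout $[i,j]$, where $j-i\le L$. By (5.4) and Lemma 2(c), $m_n^2+v_n^2\lesssim1/L$ for $i\le n<j$. Let $\nu$ be the last time in $[i,j]$ with $|\tau_\nu|\le1$. After $\nu$, or everywhere if there is no such time, $p_n^2\le2m_n^2$. For the earlier times, squaring and iterating (3.7) gives
$$\sum_{i\le n<\nu}\lambda_{n+1,\nu}p_n^2y_{n+1}^2\le1+2\sum_{i\le n<\nu}\lambda_{n+1,\nu}(1-\chi_n)m_n(v_n+w_{n+1}).$$
The right side is $\lesssim1$ by (N2). Then (N3) gives $\sum_{i\le n<j}p_n^2\lesssim1$.

Now split any interval of length at most $L$ at its first time with $D\ge T^{-q}$. Use the last bound before that time and (5.3) after it. The sum of $\gamma_n=\chi_n+p_n^2$ over the interval is $\lesssim1$. Hence $\Gamma_n\lesssim1$. ∎

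## 6. Small Values of $\tau_n$ and Convergence in Probability

Let $\zeta$ be the first $n\ge\varepsilon T/2$ at which a bound of Lemma 3 fails, or at which an inequality in (N1)–(N4) involving only $w_1,\dots,w_n$ fails. This is a stopping time, and w.p.1 $\zeta>T$ for large $T$.

Call $n$ *regular* if $\varepsilon T/2\le n\le T$ and $n<\zeta$. By Lemma 2,
$$\sum_{n\text{ regular}}\big[a_n+p_n^2+\min(v_n^2,1)\big]\lesssim t_T.\tag{6.1}$$
At a regular time, $|\tau_n-\sqrt{D_n}|\lesssim1$. If $|\tau_n|\lesssim1$ or $D_n\lesssim1$, Lemma 2 gives, for $n-L\le j\le n$,
$$|x_j|+G_j\lesssim1,\qquad\|X_j\|\lesssim L,\qquad\|X_j^{-1}\|+\chi_j\lesssim s^4,\qquad|\kappa_j|+|\mu_j|+|m_j|\lesssim s^2.\tag{6.2}$$
In this case $N_n\gtrsim1$ as well, by (3.4), (N3) and $\gamma_j\ge\chi_j\gtrsim y_j^2/L$. From (5.2) and (6.2), at every regular time,
$$|\beta_n/b_n|\lesssim s^2/\min(1,|\tau_n|).\tag{6.3}$$

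**Lemma 4.** *Fix $\delta>0$. Let $n$ be regular, with $|\tau_n|\le T^{-\delta}$, and put $P=\max_{n-k\le j<n}|p_j|$. Then $|\mu_n|\gtrsim s^2$ and $P(P+|\tau_n|)\gtrsim s^2$.*

*Proof.* We have $r_n=N_n-\tau_n^2\gtrsim1$, which gives the first assertion. For $n-k\le j<n$, running (3.7) backwards gives
$$|\bar\tau_j|\lesssim|\tau_n|+\max_{j\le i<n}|p_i|.\tag{6.4}$$
Thus $|m_j|\lesssim P(P+|\tau_n|)$. Also $|v_j|\lesssim s^2+P$ by (3.6), and $|\mu_j-\mu_n|\lesssim s^4$ by (3.3). Now (N4), with $\xi=\mu_n$, gives
$$1\lesssim s^{-2}P(P+|\tau_n|)+s^2+P.$$
The second assertion follows. ∎

**Lemma 5.** *For $h>0$,*
$$E\sum_{n\text{ regular}}p_n^2\,1\{|\bar\tau_n|+|p_n|\le h\}\lesssim ht_T.$$

*Proof.* This is a discrete form of Tanaka's argument. By (6.1), we may suppose $h\le1$. Let $\Phi$ be the even $C^1$ function with $\Phi(0)=0$ whose second derivative is $1/h$ on $(0,h)$, is $-1$ on $(1,2)$, and is $0$ elsewhere on $(0,\infty)$. It is bounded by $2$ and nondecreasing in $|\tau|$, and $\Phi(\bar\tau_n)\ge\Phi(\tau_n)-Ca_n$.

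If $|v_n|\le1$, expand $\Phi$ at $\bar\tau_n$ and use $E[\min(y_{n+1}^2,1)\mid\mathcal F_n]\ge c$. This gives
$$E[\Phi(\tau_{n+1})-\Phi(\tau_n)\mid\mathcal F_n]\ge\frac{cp_n^2}{h}1\{|\bar\tau_n|+|p_n|\le h\}-C\big[a_n+p_n^2+\min(v_n^2,1)\big].$$
For $|v_n|>1$ the same inequality holds because $\Phi$ is bounded. Sum over regular times and use (6.1). ∎

**Lemma 6.** *Let $\bar s\lesssim s$ be nonrandom. There is a factor $\Theta=T^{o(1)}$ such that the following hold for $n\ge\varepsilon T$, where*
$$\mathcal B=\{j\text{ regular}:\ |p_j|\ge s/\Theta,\ |\bar\tau_j|\le\Theta s\}.$$

*(a) If $n$ is regular and $|\tau_n|\le\bar s$, there is $j\in\mathcal B\cap[n-k,n)$ such that $|p_i|\le s$ and $|y_{i+1}|\le2\log T$ for $j<i<n$.*

*(b) For $0<n-j\le k$ and $h\ge T^{-2}$,*
$$P\{|\tau_n|\le h,\ |y_{i+1}|\le2\log T\text{ for }j<i<n\mid\mathcal F_j\}\lesssim h/|p_j|.$$

*(c) For $T^{-2}\le h\le\bar s$, we have $P\{n\text{ regular},\ |\tau_n|\le h\}\lesssim h/s$. The sum of these probabilities over $n$ is $\lesssim ht_T/s^2$.*

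*Proof.* (a) By Lemma 4, $P\ge s/\Theta_1$ for some $1\le\Theta_1=T^{o(1)}$. Take the last $j<n$ with $|p_j|\ge s/\Theta_1$. By (6.4), $|\bar\tau_j|\lesssim|p_j|$, and so $\bar\tau_j^2\lesssim|m_j|\lesssim s^2$. At the later steps, $|v_i|\lesssim s$ by (3.6).

(b) For $n=j+1$, use (3.7) and the bound on the density. At a later step, $|\bar\tau_i|\ge2h$, $|\tau_{i+1}|\le h$ and $|y_{i+1}|\le2\log T$ together imply $|p_i|\ge|\bar\tau_i|/(4\log T)$. Hence
$$P\{|\tau_{i+1}|\le h,\ |y_{i+1}|\le2\log T\mid\mathcal F_i\}\le\min(1,Ch\log T/|\tau_i|).$$
Integration shows that a bound $C_ih$ at time $i$, with $C_i\ge1$ and valid for all $h\ge T^{-2}$, gives the bound $CC_ih\log^2T$ at time $i+1$. Finally, $(C\log^2T)^k=T^{o(1)}$.

(c) The first assertion follows from (a) and (b). For $s/\Theta\le h'\le1$, Lemma 5 shows that the expected number of $j\in\mathcal B$ with $h'\le|p_j|<2h'$ is $\lesssim t_T/h'$. Therefore $E\sum_{j\in\mathcal B}1/|p_j|\lesssim t_T/s^2$, which gives the second assertion. ∎

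*Proof of Theorem 2.* Take $\varepsilon=1/2$ and a small $\delta>0$.

(a) By Lemma 6(c), with probability tending to one we have $\zeta>T$ and $|\tau_j|\ge sT^{-\delta}$ for $T-2\log^2T\le j\le T$. By (6.3), $|\beta_j/b_j|\lesssim sT^\delta$ at these times. The state starts this interval below $T^{14}$. By stability of $F$, on its second half $|x_j|\lesssim1$ and $|v_j|\lesssim sT^\delta$. Subtracting the optimal state equation from (3.1) proves the assertion at time $T$.

(b) Consider the regular $n\in[T/2,T]$. By Lemma 6(c), the probability that one of them has $|\tau_n|\le T^{-2}$ is $\lesssim1/T$. A dyadic decomposition also gives
$$E\sum_n\frac{s^2}{|\tau_n|}1\{T^{-2}<|\tau_n|\le s^2\}\lesssim t_T.$$
If $|\tau_n|\le1$, then $|v_n|\lesssim s^2/|\tau_n|$. By Markov's inequality and Borel–Cantelli along $T=2^i$, the times with $|\tau_n|\le s^2$ eventually contribute at most $T^\delta t_T^2$ to $\sum v_n^2$.

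The times with $s^2<|\tau_n|\le1$ contribute $\lesssim t_T$, by (6.1). At the remaining times, $v_n^2\lesssim|x_n|^2/L$. Add the dyadic intervals and use (3.1). W.p.1,
$$\sum_{n\le T}v_n^2\le O(T^{2-2\alpha+\delta})+C\sum_{1\le n\le T}n^{\delta-\alpha}(v_n^2+w_{n+1}^2).$$
The terms in $v_n^2$ on the right are absorbed on the left, and $\delta$ is arbitrary. ∎

## 7. The Lower Bound

Assume the hypotheses of Theorem 3 and rescale so that $\sigma=1$. Now $d=\ell$, $F$ is the shift, and $x_{n+1}=Fx_n+e_1y_{n+1}$. Let $\varphi$ be the standard normal density.

The constants are chosen in this order: $d$ large, $\varepsilon$ small, $K$ large, $M=K^2$, and $\delta$ arbitrarily small. Let $T$ run through the powers of 2, and put
$$\vartheta=T^{-3\delta},\qquad Q=\vartheta^{8d+18}t_T.$$
Stop $\zeta$ also at the first $n\ge\varepsilon T/2$ with $|v_n|>Q$. The estimates of Section 6 remain valid. We will show that, w.p.1, $\zeta\le T$ for large $T$. This gives $\max_{n\le T}|v_n|>Q$, and Theorem 3 then follows from Theorem 2(b).

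Divide $[\varepsilon T,T]$ into *stretches* on each of which $t_n$ increases by $K+o(1)$. A stretch with regular initial time $n$ is called

- *large* if $N_n+G_n>M$;
- *dormant* if $N_n+G_n\le M$ and $D_n\le T^{-\delta}$;
- *active* if $N_n+G_n\le M$ and $D_n>T^{-\delta}$.

In an active stretch, an *excursion* starts at the first regular $j$ with $t_j-t_n\le1$ and $|\tau_j|\le T^{-\delta}/2$, if there is one. It ends when $|\tau|\ge T^{-\delta}$.

Steps 1–3 show that there are few excursions before $\zeta$. Steps 4–7 show that $\zeta>T$ would force many. In Steps 1–3, sums are over regular $n\ge\varepsilon T$. The $O(k)$ boundary terms are negligible.

### Step 1. A drift inequality

Let $w_n^\circ=\bar\tau_n/p_n-v_n$ be the value of $w_{n+1}$ which makes $\tau_{n+1}=0$. For $s\le h\le T^{-\delta}$, put $\Phi_h(\tau)=-(h-|\tau|)_+^2$. We claim that, at a regular time with $s^{5/4}\le|\tau_n|<h$,
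$$E[\Phi_h(\tau_{n+1})-\Phi_h(\tau_n)\mid\mathcal F_n]\le-\tfrac14p_n^2+T^{o(1)}hs^4+C|p_n|(h+|p_n|)\varphi(w_n^\circ).\tag{7.1}$$

Indeed, $|p_n|\lesssim s^{3/4}$ and $|v_n|\lesssim s^2+|p_n|$. The variable $Z=\operatorname{sgn}(\tau_n)\tau_{n+1}$ is conditionally normal with variance $p_n^2$. Its mean is positive and at most $|\tau_n|+|p_n|(|m_n|+|v_n|)$. With $\Delta=Z-|\tau_n|$, the increment of $\Phi_h$ is at most
$$2(h-|\tau_n|)\Delta-(\Delta^-)^2+4hZ^-+(Z^-)^2.$$
Taking expectations gives (7.1).

Since $|\bar\tau/p|\ge\bar\tau^2/|m|$, we can fix $\bar s$, with $s\le\bar s\lesssim s$, so that $|w_n^\circ|>\log T$ whenever $\bar s<|\tau_n|\le1$. Take $\Theta$ and $\mathcal B$ from Lemma 6. Define
$$\omega_n=\min(1,\sqrt{D_n}),\qquad\mathcal U=\sum_n1\{|\tau_n|\le\bar s\}\min(1,\omega_ns^2/|\tau_n|).$$

### Step 2. The numerator in (3.2) rarely vanishes with the denominator

Let $m_n^\circ$ be the value of $m_{n+1}$ when $w_{n+1}=w_n^\circ$. A regular time with $|\tau_n|<2\Theta s$ is *exceptional* if one of the following holds, and *ordinary* otherwise:

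1. $\omega_n<\vartheta$.
2. $|\tau_j|<\vartheta s$ for some $j\in[n-d,n]$.
3. $|w_n^\circ|\le\log T$ and $|m_n^\circ|<s^2\vartheta^{8d+12}$.

We claim that
$$E\sum_{n\text{ exceptional}}\omega_n\lesssim\vartheta t_T/s.\tag{7.2}$$
Lemma 6(c) covers the first two cases. Suppose that the third holds and the second does not.

The inequality $\tau_{j+1}^2\ge\lambda_j\tau_j^2-2|m_jy_{j+1}|$ gives $|\tau_{n-d}|\lesssim s$. The expected number of such times is $\lesssim t_T/s$. So it suffices to show that the event has conditional probability $\lesssim\vartheta$ given $\mathcal F_{n-d}$.

Put $\xi=\mu_{n-d}/|\mu_{n-d}|$ and $W=W_n=(w_n,\dots,w_{n-d+1})$. The vector $W$ is standard normal and independent of $\mathcal F_{n-d}$. On our event,
$$|x_n-W|\lesssim s/\vartheta,\qquad s^2\lesssim|\mu_{n-d}|\lesssim s^2,$$
and $\mu$ changes by $\lesssim s^4$ at each step. Also $m_n(v_n+w_n^\circ)=\bar\tau_n^2/(1-\chi_n)$, which differs from $\tau_n^2$ by $\lesssim s^4$. Hence $m_nm_n^\circ/|\mu_{n-d}|^2$ differs by $\lesssim s/\vartheta$ from
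$$\Pi=(\xi'W)(\xi'FW)+\xi_1\tau_n^2/|\mu_{n-d}|.$$
Our event therefore implies $|\Pi|\lesssim\vartheta^{8d+12}$. Since $\xi_1^2+|F'\xi|^2=1$, there are three possibilities.

If $|\xi_1|\le\vartheta^4$, then $|\xi'W||\xi'FW|\lesssim\vartheta^4$. This has probability $\lesssim\vartheta^2$.

If $|F'\xi|\le\vartheta^4$, then $|\Pi|\gtrsim\vartheta^2$, and the event is impossible.

Otherwise put $z=\xi_1F'\xi-\xi_2\xi$. Then $|z|\ge c\vartheta^{4d+4}$. To see this, suppose $|z|\le\vartheta^8/2$. From $F'\xi=(\xi_2/\xi_1)\xi+z/\xi_1$ we get $\vartheta^4/2\le|\xi_2/\xi_1|\le2$. Iterating the same relation, with $F^d=0$, gives $|\xi_2/\xi_1|^d\le C|z|/\vartheta^4$.

In this last case, regard $\Pi$ as a quadratic polynomial in $w_n$, given $\mathcal F_{n-1}$. Let $\|\Pi\|$ be the largest modulus of its coefficients. Its second summand has discriminant zero, because $\tau_n$ is affine in $w_n$. Its first summand has discriminant $(z'W)^2$ and coefficients $\lesssim1$. Consequently
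$$(z'W)^2\lesssim\|\Pi\|(1+\|\Pi\|).$$
Except with probability $O(\vartheta)$, we have $|z'W|\ge\vartheta|z|$, and then $\|\Pi\|\gtrsim\vartheta^{8d+10}$.

A nonzero quadratic polynomial of a standard normal variable satisfies $P\{|\Pi|\le t\|\Pi\|\}\le C\sqrt t$ [12]. This proves (7.2).

### Step 3. There are few excursions

Let $n$ be ordinary, with $|w_n^\circ|\le\log T$, and put $h_0=s\vartheta^{8d+15}/Q$. If $|w_{n+1}-w_n^\circ|\le h_0$, then
$$|\tau_{n+1}|\lesssim sh_0/\vartheta,\qquad|m_{n+1}|\ge s^2\vartheta^{8d+12}/2,\qquad\sqrt{D_{n+1}}\ge\vartheta/2.$$
Also $|\kappa_{n+1}'x_{n+1}|\lesssim s^2$, so (3.2) gives $|v_{n+1}|>Q$. This event has conditional probability at least $ch_0\varphi(w_n^\circ)$, and it can follow at most one regular time. Hence
$$E\sum_{n\text{ ordinary}}\varphi(w_n^\circ)\le C/h_0.$$

Take $h=2\Theta s$ and sum the increments of $\omega_n\Phi_h(\tau_n)$. The total is at least $-h^2$. Since $\Phi_h\le0$ and $\omega_{n+1}\ge\lambda_n\omega_n$, changes of $\omega$ contribute at most $h^2t_T$. The increment of $\Phi_h$ is nonpositive if $|\tau_n|\ge h$, and is at most $h^2$ at exceptional times. At ordinary times use (7.1), with $|p_n|\lesssim s/\vartheta$. The expected number of these times is $\lesssim t_T/s$. Since $p_j^2\gtrsim s^2$ on $\mathcal B$, we get
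$$E\sum_{j\in\mathcal B}\omega_j\lesssim\vartheta^{-2}/h_0+\vartheta t_T/s+t_T\lesssim\vartheta t_T/s.$$

In Lemma 6(a), we have $\omega_n\le2\omega_{j+1}$ by (3.8), and $\omega_{j+1}$ is $\mathcal F_j$-measurable. Integrating Lemma 6(b) gives
$$E\,\mathcal U\lesssim1+E\sum_{j\in\mathcal B}s^2\omega_{j+1}/|p_j|.$$
If $|p_j|\le1/2$, then $\omega_{j+1}\le2\omega_j$. The other terms total $\lesssim s^2t_T$, by (6.1). Thus
$$E\,\mathcal U\lesssim\vartheta t_T.\tag{7.3}$$

Now take $h=T^{-\delta}$. By Lemma 4, every regular time with $|\tau_n|<h$ is preceded, within $k$ steps, by one with $p_j^2\gtrsim s^4/h^2$. So there are $\lesssim h^2T$ such times. Moreover, since $\Gamma\lesssim1$, an excursion cannot last $L$ regular steps. Each excursion therefore stays in its own stretch, where $\omega_n\ge cT^{-\delta/2}$.

A completed excursion increases $\Phi_h$ by at least $h^2/4$, and at most one excursion is incomplete. When $|\tau_n|>\bar s$, (7.1) bounds the expected increment by $T^{o(1)}hs^4$. When $|\tau_n|\le\bar s$, the increment is at most $\min(h^2,2h|\tau_{n+1}|)$, whose conditional mean is $\lesssim h\min(1,s^2/|\tau_n|)$. The number $\mathcal N$ of excursions thus satisfies
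$$h^2E\mathcal N\lesssim hT^{\delta/2}E\,\mathcal U+h^3t_T+h^2.$$
By (7.3), $E\mathcal N\lesssim T^{-\delta}t_T$. Markov's inequality and Borel–Cantelli give, w.p.1 for large $T$,
$$\mathcal N+\mathcal U\le T^{-\delta/2}t_T.\tag{7.4}$$

### Step 4. Local averages

A *block* will now mean an interval $J$ of $\lfloor L^{1/4}\rfloor$ steps. Uniformly over blocks, the averages of $W_jW_j'$ and $|W_j|^2w_{j+1}^2$ are $I+o(1)$ and $d+o(1)$, except with probability smaller than any power of $1/T$. Include these statements among the conditions defining $\zeta$.

Wherever (6.2) holds, the discounted sum of $v_j^2$ is $\lesssim1$. So we may replace $(W,w)$ by $(x,y)$ in these averages, and
$$a_jX_j=I+o(1),\qquad\sum_J\chi_j=(d+o(1))a|J|,\qquad\sum_J\chi_jy_{j+1}^2=(d+o(1))a|J|.\tag{7.5}$$
Here $a$ is any of the $a_j$, $j\in J$. On a block, $\mu$ varies by $\lesssim s^3$ and $r$ varies by $o(1)$. With $r_J$ the initial value of $r$,
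$$\sum_Jm_j^2\ge(1-o(1))a|J|(r_J-o(1))_+.\tag{7.6}$$

### Step 5. Active stretches produce excursions

Let an active stretch start at $n$, and let $n'$ be the last time with $t_{n'}-t_n\le1$. We claim that
$$P\{\zeta\le n'\text{ or an excursion starts}\mid\mathcal F_n\}\ge c(M)>0.\tag{7.7}$$
Put
$$\hat\tau_j=|\tau_j|/\sqrt{\lambda_{n,j}},\qquad c_j=\operatorname{sgn}(\tau_j)p_j/\sqrt{\lambda_{n,j+1}},\qquad q_j=\sum_{n\le i<j}c_i^2.$$
On an enlarged space, $\sum_{n\le i<j}c_iw_{i+1}=Y(q_j)$, where $Y$ is a Brownian motion independent of $\mathcal F_n$. Choose $h_1>0$ with $(\sqrt M+2h_1)^2\le M+1/10$.

Suppose that the event in (7.7) fails. As long as $\hat\tau_j\le|\tau_n|+2h_1$ and $q_j\le1$, (6.2) holds and $|p_j|+|v_j|\lesssim s^2T^\delta$. In particular, $\tau$ keeps its sign.

On this range, (3.6)–(3.8) bound $D_j$, $\sum m_j^2$ and $\sum(v_j-\kappa_j'x_j)^2$ by constants depending on $M$. Also $G_{j+1}\le G_j+v_j^2$ and $(\kappa_j'x_j)^2\le2\chi_jG_j$. Gronwall's inequality and (7.5) then bound $\sum v_j^2$. By (3.7) and the Schwarz inequality,
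$$\hat\tau_{j+1}\le|\tau_n|+C(M)\sqrt{q_{j+1}}-Y(q_{j+1}).\tag{7.8}$$

Choose $q>0$ with $q<1/(40(M+1))$ and $C(M)\sqrt{2q}\le h_1$. The event
$$Y>-h_1\ \text{ on }[0,2q],\qquad Y>\sqrt M+1\ \text{ on }[q,2q]$$
has a positive probability which does not depend on $T$. On this event, (7.8) preserves the bound on $\hat\tau_j$ until $q_j$ exceeds $q$. At that time it would give $\hat\tau_j<0$. So $q_{n'}\le q$.

But then (3.4) and (7.5) give
$$r_j=N_j-\tau_j^2\ge d(1-\lambda_{n,j})-1/10-o(1)\ge1/4$$
for $1/2\le t_j-t_n\le1$. By (7.6), $\sum m_j^2\ge1/10$. Since $p_j^2\ge m_j^2/(4(M+1))$, we get $q_{n'}>q$. This contradiction proves (7.7).

### Step 6. Dormant stretches increase $D$

This is the only place where the order must be large. Define
$$\Psi(r)=\frac{\hat r}{d-\hat r},\qquad\hat r=\min(r,0.55d).$$
By monotonicity in $r$ and convexity in $Z$,
$$\frac r{d+Z-r}\ge\Psi(r)-\frac{3Z}d\qquad(Z\ge0,\ 0\le r<d+Z),\tag{7.9}$$
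because $\hat r/(d-\hat r)^2<3/d$.

Let $S$ be $N(0,I/2)$ in $\mathbb R^d$. Then $|S|^2=d(1+U)/2$, where $U$ has mean zero and variance $2/d$, and $P\{U>0.1\}$ is exponentially small in $d$. Since
$$\frac{1+U}{1-U}=1+2U+\frac{2U^2}{1-U},$$
we have $E\Psi(|S|^2)=1+4/d+o(1/d)$. Choose $\ell_0$ so that
$$E\Psi(|S|^2)>1+3.5/d\qquad(d\ge\ell_0).\tag{7.10}$$

The *rise* of a stretch is $\mathcal R=\sum\log(D_{j+1}/(\lambda_jD_j))$. Each term is nonnegative. Lemma 3, applied at all large horizons, shows that $D_T$ grows at most polynomially. Summing from time zero therefore gives
$$\sum_{\text{stretches}}\mathcal R\le(1+o(1))t_T.\tag{7.11}$$

Consider a dormant stretch starting at $n$, on the event $\zeta>T$. First suppose that $D\le T^{-\delta/2}$ throughout it. By (3.4) and (7.5), $N_j\le d+Z_j+o(1)$, where
$$Z_j=\lambda_{n,j}M+\sum_{n\le i<j}\lambda_{i+1,j}p_i^2y_{i+1}^2.$$
Also $p_j^2=(1-o(1))m_j^2/\bar\tau_j^2$ and $\bar\tau_j^2\le N_j-r_j+o(1)$. By (7.6) and (7.9), on each block,
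$$\sum_Jp_j^2\ge a|J|\big[\Psi(r_J)-(3/d)\max_JZ_j-o(1)\big].$$
Let $\sum^*$ denote summation over the part of the stretch with $t_j-t_n\ge\log M$. Adding the blocks in this part gives
$$\mathcal R+(3/d+o(1))\sum p_j^2y_{j+1}^2\ge\sum\nolimits^*a_j\Psi(r_j)-1.\tag{7.12}$$

We next identify $r_j$. By (3.3) and the Schwarz inequality, $|\kappa_j-\kappa_n|\lesssim s^2T^{-\delta/4}$. Furthermore,
$$X_j\eta_j=\lambda_{n,j}X_n\eta_n+\sum_{n\le i<j}\lambda_{i+1,j}x_iw_{i+1}.$$
By (N2), replacing $x_i$ by $W_i$ changes this sum by $\lesssim1$. Using (7.5), we get $\Psi(r_j)=\Psi(|z_j+S_j|^2)+o(1)$, where
$$z_j=a_j^{-1/2}\kappa_n+a_j^{1/2}\lambda_{n,j}X_n\eta_n,\qquad S_j=a_j^{1/2}\sum_{n+d\le i<j}\lambda_{i+1,j}W_iw_{i+1}.$$

The vector $z_j$ is $\mathcal F_n$-measurable and bounded by $C(M)$. The vector $S_j$ is independent of $\mathcal F_n$. By the martingale central limit theorem, it is asymptotically normal with covariance $\frac12(1-e^{-2(t_j-t_n)})I$. A translation stochastically increases the norm of such a normal vector. So, by (7.10), for large $K$ the bounded variable $\mathcal Y=\sum^*a_j\Psi(|z_j+S_j|^2)$ satisfies
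$$E[\mathcal Y\mid\mathcal F_n]\ge(K-2\log K)(1+3.5/d)-o(1)\ge K(1+3.25/d)+2.$$

For a general dormant stretch, retain only the regular indices preceding the first $j$ with $D_{j+1}>T^{-\delta/2}$. This selection is adapted. If such a $j$ exists, then $\mathcal R\ge(\delta/2)\log T\ge\mathcal Y$. Thus, in both cases,
$$\mathcal R+(3/d+o(1))\sum_{\text{retained}}p_j^2y_{j+1}^2\ge\mathcal Y-2.$$

Sum this over the dormant stretches. By Azuma's inequality, the $\mathcal Y$ may be replaced by their conditional means, with total error $o(t_T)$. On the retained indices $v_j=o(1)$. By (6.1) and Chebyshev's inequality, the sum of $p_j^2(w_{j+1}^2-1)$ over them is $o(t_T)$. Both estimates hold w.p.1 along powers of 2.

Since $\sum p_j^2\le\mathcal R$ on each stretch, (7.11) now gives
$$\#\{\text{dormant stretches}\}\le\Big(\frac{d+3}{d+3.25}+o(1)\Big)\frac{t_T}K.\tag{7.13}$$

### Step 7. Counting

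Suppose $\zeta>T$. By (6.3) and stability of $F$, each $j$ with $|v_j|>1$ has an $i\in[j-\log^2T,j]$ with $|v_i|>1$ and $|\tau_i|\le\bar s$. Otherwise we would have $|x_j|\lesssim1$ and $|v_j|\lesssim s$. By (3.2), such an $i$ contributes $\gtrsim1$ to $\mathcal U$. So, by (7.4), only $o(t_T)$ stretches start within $L\log^2T$ steps of a time with $|v_j|>1$.

Consider any other large stretch, starting at $n$. For $0\le t_j-t_n\le1$, the polynomial bound on older values of $v$ gives
$$M/3\le N_j+G_j\le2V_j+3\sum_{i<j}\lambda_{i+1,j}\min(v_i^2,1)+o(1).$$
Multiply by $a_j$, sum, and use (4.1). The number of large stretches is at most $Ct_T/K^2+o(t_T)$, with $C$ independent of $K$.

There are $(1-\varepsilon^{1-\alpha}+o(1))t_T/K$ stretches in all. By (7.13), for small $\varepsilon$ and large $K$, a fixed positive fraction of them are active. By (7.7) and Azuma's inequality, $\mathcal N\ge ct_T$. This contradicts (7.4), and Theorem 3 is proved. ∎

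## 8. Conclusions

Under (A1)–(A4), the unmodified regulator converges in probability for every exponent $0<\alpha<1$. No tightness, closed loop stability or excitation has been assumed.

For the Gaussian high order plants of Theorem 3, the same regulator has bursts of size $T^{1-\alpha+o(1)}$. Its classical sample mean square optimality holds for $\alpha>1/2$, where the gains are square summable, and fails for $\alpha<1/2$. For these plants, the distinction between convergence in probability and pathwise convergence is a property of the algorithm itself.

The lower bound has not been proved for low orders, for plants with zeros, or for non-Gaussian noise. The behavior of the average cost at $\alpha=1/2$ is also left open.
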